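# The rank of the residuals of the multivariate square-root Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multivariate square-root Lasso with $q$ responses, $n$ observations and tuning parameter $\lambda$. The $\chi^2$-confidence sets of van de Geer and Stucky assume that its residual covariance matrix is non-singular. We ask when this is true. For Gaussian noise and arbitrary design and mean, we show that every eigenvalue of this matrix is at least almost as large as its population counterpart when $q+\hat s\hat h$ is small compared with $n$. Here $\hat s$ counts the active variables of a single response, and $\hat h$ is essentially the Hirsch index of the singular values of the residuals. For designs with bounded sparse eigenvalues it follows that $\lambda\gtrsim q^{1/4}/\sqrt n$ suffices, without sparsity or compatibility conditions. This order is sharp. Below it a linear combination of the responses can be interpolated exactly, even for an orthonormal design, white noise and an $\ell_1$-sparse signal.

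## 1 Introduction

Suppose we observe a fixed $n\times p$ matrix $X$ and an $n\times q$ response matrix
$$Y=F^0+E .$$
The mean $F^0$ is arbitrary. The rows of $E$ are i.i.d. $\mathcal N_q(0,\Sigma_0)$ with $\Sigma_0$ positive definite. The multivariate square-root Lasso of van de Geer and Stucky (2016) and its residual covariance matrix are
$$\hat B\in\arg\min_B\Big\{\|Y-XB\|_{\rm nuclear}/\sqrt n+\lambda\|B\|_1\Big\},\qquad \hat\Sigma:=(Y-X\hat B)^T(Y-X\hat B)/n .$$
These authors regress a group of covariates on the remaining ones and standardize the residuals by $\hat\Sigma^{-1/2}$. This is what makes their pivot $\chi^2$-distributed, and they assume that the inverse exists. Our aim is to find out when it does.

For $q=1$ the estimator is the square-root Lasso of Belloni et al. (2011), and Lemma 3 of van de Geer and Stucky (2016) bounds $\hat\Sigma$ from below. For $q>1$ there is a new difficulty. The matrix $\hat\Sigma$ is singular as soon as one combination $Ya$ is interpolated. If each response uses $s$ variables, then $\hat Ba$ may use $qs$ variables, and these can span $\mathbb R^n$. Moreover, the nuclear norm favours matrices of low rank.

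Later work has not, to our knowledge, settled the matter. Massias et al. (2020) assume that the residuals have full rank or else smooth the loss, and a full rank assumption is also made in the preprint arXiv:2612.48495. The closest results are the Frobenius norm bounds for $\hat B$ of Molstad (2022). Bounds of this type imply non-singularity when the *total* number of non-zero coefficients is small compared with $n/\log(pq)$. A union bound over the selected variables similarly asks for $qs\log p\ll n$. Since $s$ can be of order $1/\lambda^2$, this amounts to $n\lambda^2\gg q\log p$.

We show in Theorem 1 that the factor $q\log p$ can be replaced by a number $\hat h$ that depends only on the spectrum of the residuals. It is bounded when this spectrum is bounded, and it is $O(\sqrt q)$ when the responses are of the size of the noise. Theorem 2 turns this into the condition
$$n\lambda^2\gtrsim\sqrt q ,$$
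and Theorem 3 shows that the condition is necessary. Thus, over fixed designs with bounded spectrum, the usual choice $\lambda\asymp\sqrt{\log p/n}$ is safe up to $q\asymp\log^2p$ and can fail beyond. In Section 6 we verify the assumptions of van de Geer and Stucky (2016) for Gaussian designs without any sparsity, for groups of size up to a small multiple of $n$. A discussion follows in Section 7, and Section 8 has the proofs.

The idea of measuring overfitting by a derivative with respect to the response comes from the theory of degrees of freedom. See Tibshirani and Taylor (2012) and Bellec and Zhang (2021), and Bellec and Romon (2021) for several responses sharing one active set. We need exponential tails, so we replace Stein's identity by the Gaussian change of variables formula for monotone shifts (see Üstünel and Zakai, 2000).

### 1.1 Notation

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The $j$-th column of $B$ is $B_j$, and $X_{\mathcal E}$ consists of the columns of $X$ with index in $\mathcal E$.

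The eigenvalues of $\Sigma_0^{1/2}$ are $\sigma_1\ge\dots\ge\sigma_q>0$. Those of $\hat\Sigma^{1/2}$ are $\hat\sigma_1\ge\dots\ge\hat\sigma_q$, and $\hat\sigma_{q+1}:=0$. The upper sparse eigenvalue is
$$\Lambda^2(s):=\max_{|\mathcal E|\le s}\|X_{\mathcal E}\|_{\rm op}^2/n .$$
We abbreviate $A:=X/\sqrt n$ and $y:=Y/\sqrt n$.

## 2 The multivariate square-root Lasso and its dual

We need KKT-conditions that do not presuppose full rank. Define
$$V(y):=\min_B\big\{\|y-AB\|_{\rm nuclear}+\lambda\|B\|_1\big\},\qquad \mathcal C:=\big\{U\in\mathbb R^{n\times q}:\ \|U\|_{\rm op}\le1,\ \|A^TU\|_\infty\le\lambda\big\}.$$
The following is standard convex duality.

**Lemma 1.** *We have $V(y)=\max_{U\in\mathcal C}\langle U,y\rangle$. The matrices $B$ and $U\in\mathcal C$ solve the two problems if and only if for some $S\succeq0$*
$$y=US+AB,\qquad U^TUS=S,\qquad (A^TU)_{k,j}=\lambda\,{\rm sign}(B_{k,j})\ \text{ if }B_{k,j}\ne0. \tag{1}$$
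*In that case $S^2=(y-AB)^T(y-AB)$, and for all $U'\in\mathcal C$*
$$\langle U-U',y\rangle\ge\tfrac12\|(U-U')S^{1/2}\|_F^2+\sum_{k,j}|B_{k,j}|\,\big|(A^T(U-U'))_{k,j}\big| . \tag{2}$$

The dual solutions form the subdifferential of the convex function $V$. So almost surely there is only one, which we call $\hat U$. If $\hat\Sigma$ is non-singular, then $\hat U=(Y-X\hat B)\hat\Sigma^{-1/2}/\sqrt n$ has orthonormal columns.

## 3 A lower bound for $\hat\Sigma$

### 3.1 Two counts

**Definition 1.** Let $\hat{\mathcal E}_j:=\{k:\ |A_k^T\hat U_j|=\lambda\}$, and
$$\hat s:=\max_{1\le j\le q}{\rm rank}(X_{\hat{\mathcal E}_j}),\qquad \hat h:=\min\{k\ge1:\ \hat\sigma_k\le k\sigma_q\}.$$

By (1), the set $\hat{\mathcal E}_j$ contains the support of $\hat B_j$. The number $\hat h-1$ is the largest $k$ such that $k$ of the ratios $\hat\sigma_i/\sigma_q$ exceed $k$, that is, their Hirsch index. In particular
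$$\hat h\le1+\hat\sigma_1/\sigma_q,\qquad \hat h\le1+\sqrt{{\rm trace}(\hat\Sigma^{1/2})/\sigma_q}. \tag{3}$$

### 3.2 The main result

**Theorem 1.** *Let $X$, $F^0$ and $\lambda>0$ be arbitrary and let $0<\delta<1/10$. With probability at least $1-2q(3/\delta)^q\exp[-n\delta^2/2]$ the following holds. If some solution $\hat B$ satisfies*
$$q+6\hat s\hat h\le\delta n, \tag{4}$$
*then all solutions have the same residuals, and*
$$\hat\sigma_k\ge(1-5\delta)\sigma_k,\qquad k=1,\dots,q. \tag{5}$$

The number of variables $p$ does not appear. When $\hat h$ is bounded, each response may use a number of variables proportional to $n$. Then of order $nq$ coefficients are fitted, and still no combination of the responses comes close to being interpolated.

## 4 A bound for the tuning parameter

We now bound $\hat s$ and $\hat h$ in advance. Let $\rho\ge1$ satisfy
$$V(F^0/\sqrt n)+\sum_{k=1}^q\sigma_k\le\rho\,q\,\sigma_q. \tag{6}$$
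There are two simple bounds for the first term. If $F^0=XB^0$, it is at most $\lambda\|B^0\|_1$. It is also at most $\sum_j\|F^0_j\|_2/\sqrt n$, which requires no sparsity.

**Theorem 2.** *Let $0<\delta<1/10$ and $8q\log(3/\delta)\le n\delta^2$. Put $s_*:=\delta n/(14\sqrt{\rho q})$ and suppose*
$$n\lambda^2>\frac{14}{\delta}\,\Lambda^2(\lceil s_*\rceil)\sqrt{\rho q}. \tag{7}$$
*Then with probability at least $1-\exp[-n\delta^2/4]$ the residuals are unique, (5) holds, and*
$$\sum_k\hat\sigma_k\le(1+2\delta)\sum_k\sigma_k+V(F^0/\sqrt n).$$

**Asymptotics.** Suppose that $q=o(n)$, that $\rho$ and the sparse eigenvalue in (7) stay bounded, and that $n\lambda^2/\sqrt q\to\infty$. Then $\min_k\hat\sigma_k/\sigma_k\ge1-o_{\mathbb P}(1)$. If moreover $F^0=XB^0$ with $\lambda\|B^0\|_1=o(\sum_k\sigma_k)$, then $\sum_k|\hat\sigma_k-\sigma_k|=o_{\mathbb P}(\sum_k\sigma_k)$. This is a multivariate counterpart of Lemma 3 in van de Geer and Stucky (2016).

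## 5 Sharpness

The order $\sqrt{\rho q}$ in (7) cannot be lowered.

**Theorem 3.** *For every $0<\eta<1$ there is a $c>0$ with the following property. Let $\Sigma_0=I$ and $n\to\infty$. Let $q$ be a power of two, $1\le\rho\le q$, $\rho^2q^5\le n$ and*
$$200\log n\le n\lambda^2\le c\sqrt{\rho q}.$$
*In each of the following cases there is a mean $F^0=XB^0$ with $\max_j\lambda\|B^0_j\|_1\le\eta\rho$ such that, with probability tending to one, $\hat\Sigma$ is singular for every solution $\hat B$.*

*(a) The design is orthonormal: $X=\sqrt n\,I$.*

*(b) We have $\rho=1$, and $X$ is a suitable matrix with $n+2q$ columns of length $\sqrt n$ and $\|X\|_{\rm op}^2\le3n$. Here one can also arrange that $\|F^0\|_{\rm op}\le\eta\sqrt n$.*

Take $\rho=1$. By Theorem 2, the univariate square-root Lasso with the same $\lambda$ estimates each of the $q$ noise levels up to an error $\eta+o_{\mathbb P}(1)$. The failure is therefore due to fitting the responses jointly.

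For $n\lambda^2=c\sqrt q$, the proof of Theorem 2 gives $\hat s=O(n/\sqrt q)$ and $\hat h=O_{\mathbb P}(\sqrt q)$ in these examples. So Theorem 1 is sharp as well: $\hat h$ in (4) cannot be replaced by an increasing function of $\hat h$ of smaller order.

Informally, the example works as follows. The responses form $m\asymp n\lambda^2$ blocks, and each block has its own $n/m$ active variables. The residuals have singular value $K$ along the $m-1$ contrasts between the blocks, so the loss has curvature only $1/K$ in these directions. The blocks can now share the task of interpolating their overall average. This costs about $m/K$ in the contrasts and gains about $1$ in the average. It pays when $K$ is of order $m$, and (6) leaves room for such residuals when $m^2\lesssim\rho q$.

In case (a) the estimator is principal component pursuit (Candès et al., 2011; Chandrasekaran et al., 2011). As in that literature, the proof uses a dual certificate.

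## 6 Confidence sets for $\beta_J^0$

Let $X$ now be the design of a regression with a single response and coefficients $\beta^0$, and let $J$ be a group of $q$ variables. Let $\hat\Gamma_J$ be the multivariate square-root Lasso of $X_J$ on $X_{-J}$. Van de Geer and Stucky (2016) define
$$\hat T_J:=(X_J-X_{-J}\hat\Gamma_J)^T(X_J-X_{-J}\hat\Gamma_J)/n,\qquad \tilde T_J:=(X_J-X_{-J}\hat\Gamma_J)^TX_J/n .$$
Their pivot needs $\hat T_J$ to be non-singular. Their de-sparsified estimator exists, and their confidence set is bounded, if $\tilde T_J$ is non-singular too. The second requirement follows from the first.

**Lemma 2.** *Fix $X_{-J}$ and $\lambda$. For Lebesgue almost all $X_J$, if $\hat T_J$ is non-singular then so is $\tilde T_J$.*

**Corollary 1.** *Let the rows of $X$ be i.i.d. centred Gaussian with covariance matrix at most $LI$. Suppose that the conditional covariance matrix $\Sigma_0$ of the variables in $J$ given the others is at least $I/L$. For $0<\delta<1/10$ there is a constant $C=C(L,\delta)$ such that for*
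$$q\le n/C,\qquad n\lambda^2\ge C(\log p+\sqrt q),$$
*the following holds with probability at least $1-3\exp[-n\delta^2/4]$. The matrices $\hat T_J$ and $\tilde T_J$ are non-singular, and each ordered eigenvalue of $\hat T_J$ is at least $(1-5\delta)^2$ times that of $\Sigma_0$.*

The nuisance variables may be collinear, and the regression of $X_J$ on them may be dense. Theorem 1 of van de Geer and Stucky (2016) can thus be applied with a factor $\sqrt n\lambda\asymp\sqrt{\log p}+q^{1/4}$ in its remainder term, where the counting argument of Section 1 requires $\sqrt{q\log p}$.

For the converse, take for $(X_{-J},X_J)$ the pair $(X,Y)$ of Theorem 3(b). The Gram matrix has bounded spectrum, and $X_J$ is white noise plus a small sparse signal. Nevertheless, for $\lambda=C_0\sqrt{\log p/n}$ with any fixed $C_0\ge15$, the pivot is undefined with probability tending to one, already for a group of size $O(\log^2p)$.

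## 7 Discussion

Whether the multivariate square-root Lasso overfits is governed by the number of variables per response, multiplied by an effective number of responses $\hat h$. Having many responses does not make $\hat h$ large, and neither do a few very large singular values. It takes many large ones.

When $\hat T_J$ is singular, one can use $\hat U$ in place of the standardized residuals. The bound for the remainder term is unchanged, since $\hat U\in\mathcal C$. The Gaussian term then has covariance $\hat U^T\hat U\preceq I$, so that the $\chi^2$-quantile becomes conservative.

Our results concern Gaussian noise and a fixed $\lambda$, and they do not bound the diameter of the confidence set. Theorem 3 uses a fixed design and requires $q\le n^{1/5}$. We do not know whether the term $\sqrt q$ in Corollary 1 is needed when the nuisance variables are Gaussian as well.

## 8 Proofs

We use the following bounds (Davidson and Szarek, 2001, Theorem II.13). The largest singular value of a standard Gaussian $k\times l$ matrix exceeds $\sqrt k+\sqrt l+x$ with probability at most $e^{-x^2/2}$. For $k\ge l$, the smallest is below $\sqrt k-\sqrt l-x$ with probability at most $e^{-x^2/2}$.

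### 8.1 Proof of the duality result in Section 2

**Proof of Lemma 1.** Write the nuclear norm as a maximum over $\|U\|_{\rm op}\le1$ and exchange minimum and maximum. This gives the formula for $V$.

Put $R:=y-AB$. The duality gap is
$$\big(\|R\|_{\rm nuclear}-\langle U,R\rangle\big)+\big(\lambda\|B\|_1-\langle A^TU,B\rangle\big),$$
and both terms are non-negative. The second vanishes exactly under the sign condition in (1). The first vanishes exactly when $U$ maps each right singular vector of $R$ with positive singular value to the corresponding left one. This means $R=US$ and $U^TUS=S$ with $S=(R^TR)^{1/2}$.

Finally, $U^TUS=S$ and $U'^TU'\preceq I$ give
$$\tfrac12\|(U-U')S^{1/2}\|_F^2\le{\rm trace}(S)-{\rm trace}(U'^TUS)=\langle U-U',US\rangle .$$
All terms of the sum $\langle A^T(U-U'),B\rangle$ are non-negative. Adding this sum gives (2). $\square$

### 8.2 Proof of the main result in Subsection 3.2

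We bound the Hessian of $V$ in two ways. Lemma 4 shows that a small eigenvalue of $\hat\Sigma$ makes it large in most of $n$ directions. Lemma 5 shows that this is unlikely for a convex Lipschitz function at a Gaussian point.

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), at almost every $y$ there is a symmetric positive semi-definite operator $H$ on $\mathbb R^{n\times q}$ such that
$$\partial V(y+\Delta)=\hat U+H\Delta+o(\|\Delta\|_F).$$
We call such $y$ regular. Let $\Pi$ be the projection on the orthogonal complement of the columns of $\hat U$, and let
$$\mathcal L:=\big\{D\in\mathbb R^{n\times q}:\ D_j\in\Pi\,{\rm span}(A_{\hat{\mathcal E}_j})\text{ for all }j\big\}.$$

**Lemma 3.** *(i) For every regular $y$ and every $\Delta$ there are a solution $(B,\hat U,S)$ of (1) and a matrix $D\in\mathcal L$ such that*
$$\Pi(H\Delta)S=\Pi\Delta-D,\qquad \langle H\Delta,\Delta\rangle\ge\|(H\Delta)S^{1/2}\|_F^2. \tag{8}$$
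*(ii) For almost all $y$ with $q+2\hat s<n$, all solutions have the same $S$, and hence the same residuals.*

**Proof.** (i) Let $(B_t,U_t,S_t)$ solve (1) at $y+t\Delta$. These matrices stay bounded as $t\downarrow0$, so along a subsequence they converge to a solution $(B,\hat U,S)$ at $y$. Since $\Pi\hat U=0$,
$$\Pi(U_t-\hat U)S_t=\Pi(U_tS_t-\hat US)=t\Pi\Delta-\Pi A(B_t-B).$$
As $U_t\to\hat U$, the $j$-th column of $B_t$ is supported in $\hat{\mathcal E}_j$ for small $t$. So the last term lies in $\mathcal L$. Dividing by $t$ and taking the limit gives the identity in (8).

Adding the inequalities (2) at $y$ and at $y+t\Delta$ gives
$$t\langle U_t-\hat U,\Delta\rangle\ge\tfrac12\|(U_t-\hat U)S^{1/2}\|_F^2+\tfrac12\|(U_t-\hat U)S_t^{1/2}\|_F^2 .$$
Divide by $t^2$ and take the limit.

(ii) For $\mathcal E\subset\{1,\dots,p\}$, let $P_{\mathcal E}$ be the projection on ${\rm span}(A_{\mathcal E})^\perp$. Consider the finitely many sets $\{y\text{ regular}:\ {\rm rank}(P_{\mathcal E}\hat U(y))=r\}$. Almost every $y$ is a density point of each of these sets to which it belongs. At such a point $P_{\mathcal E}H\Delta$ is tangent, for every $\Delta$, to the manifold of matrices with the same rank as $P_{\mathcal E}\hat U$. That is,
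$$w^TP_{\mathcal E}(H\Delta)b=0\quad\text{whenever }\ w^TP_{\mathcal E}\hat U=0\ \text{ and }\ P_{\mathcal E}\hat Ub=0. \tag{9}$$

Suppose that two solutions have $S\ne S'$. Let $b$ be a non-zero column of $S-S'$, say the $l$-th, and put $\mathcal E:=\hat{\mathcal E}_l$. From $\hat U(S-S')=A(B'-B)$ we get $P_{\mathcal E}\hat Ub=0$. Choose $j$ with $b_j\neq0$. Since $q+2\hat s<n$, there is a $w\ne0$ orthogonal to the columns of $\hat U$, $A_{\mathcal E}$ and $A_{\hat{\mathcal E}_j}$.

By (9) and the symmetry of $H$ we have $H(wb^T)=0$. The identity in (8) then gives $wb^T\in\mathcal L$. So $b_jw$ lies in $\Pi\,{\rm span}(A_{\hat{\mathcal E}_j})$. But $w$ is orthogonal to this space, a contradiction. $\square$

For $a\in\mathbb R^q$, define the symmetric $n\times n$ matrix $H_a$ by $x^TH_ax=\langle H(xa^T),xa^T\rangle$. Let $W$ have the eigenvectors of $S=\hat\Sigma^{1/2}$ and the eigenvalues $1/\max(\hat\sigma_k,\sigma_q/2)$.

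**Lemma 4.** *Let $y$ be regular and let $S$ be unique. For every $a\neq0$ there is a matrix $Q$ with*
$$H_a\succeq(a^TWa)\,Q,\qquad 0\preceq Q\preceq I,\qquad {\rm trace}(Q)\ge n-q-6\hat s\hat h .$$

**Proof.** We have $SWS\preceq S$. Hence (8), with $\Delta=xa^T$, gives
$$x^TH_ax\ge\|\Pi(H\Delta)SW^{1/2}\|_F^2\ge\min_{D\in\mathcal L}\|(\Pi xa^T-D)W^{1/2}\|_F^2 .$$
Choose an orthonormal basis $\{D^{(i)}\}$ of $\mathcal L$ that diagonalizes the quadratic form $D\mapsto\|DW^{1/2}\|_F^2$. Put
$$b:=\frac{W^{1/2}a}{\|W^{1/2}a\|_2},\qquad v_i:=\frac{D^{(i)}W^{1/2}b}{\|D^{(i)}W^{1/2}\|_F},\qquad Q:=\Pi-\sum_iv_iv_i^T .$$
By Pythagoras' theorem the minimum above equals $(a^TWa)\,x^TQx$. In particular $0\preceq Q\preceq I$. It remains to show that $\sum_i\|v_i\|_2^2\le6\hat s\hat h$.

For every $v\in\mathbb R^q$,
$$\sum_i\|D^{(i)}v\|_2^2\le\hat s\|v\|_2^2. \tag{10}$$
Indeed, the left side is the same for all orthonormal bases of $\mathcal L$, and the bound is clear for a basis of matrices with a single non-zero column.

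Let $P$ project on the first $\hat h-1$ eigenvectors of $S$. By the definition of $\hat h$,
$$\frac{I-P}{\hat h\sigma_q}\preceq W\preceq\frac{2I}{\sigma_q}.$$
By (10), $\sum_i\|D^{(i)}P\|_F^2\le\hat s\hat h$. So at most $2\hat s\hat h$ indices have $\|D^{(i)}P\|_F^2>1/2$, and for these we use $\|v_i\|_2\le1$.

The other indices have $\|D^{(i)}W^{1/2}\|_F^2\ge1/(2\hat h\sigma_q)$. By (10) again, they contribute at most
$$2\hat h\sigma_q\,\hat s\,\|W^{1/2}b\|_2^2\le4\hat s\hat h. \qquad\square$$

**Lemma 5.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, and let $g\sim\mathcal N_n(0,I)$. With probability at least $1-2\exp[-n\delta^2/2]$,*
$$\log\det\big(I+\delta\sqrt n\,\nabla^2f(g)\big)\le n(\delta+2\delta^2).$$

**Proof.** Put $t:=\delta\sqrt n$. The map $\Phi(x):=x+t\nabla f(x)$ is injective by monotonicity of $\nabla f$, and it is differentiable almost everywhere. Let $\varphi$ be the standard Gaussian density. The area formula on the set of differentiability (Federer, 1969, 3.1.8 and 3.2.5) gives
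$$\int\varphi(\Phi(x))\det(I+t\nabla^2f(x))\,dx\le1 .$$
Since $\|\nabla f\|_2\le1$, we have $\varphi(\Phi(x))\ge\varphi(x)\exp[-t\|x\|_2-t^2/2]$. By Markov's inequality, the log-determinant exceeds $t\|g\|_2+t^2$ with probability at most $e^{-t^2/2}$. Also $\|g\|_2>\sqrt n+t$ with probability at most $e^{-t^2/2}$. $\square$

**Proof of Theorem 1.** Fix $a\ne0$ and put $\nu:=\|\Sigma_0^{-1/2}a\|_2$. The vector $g:=E\Sigma_0^{-1}a/\nu$ is standard normal and independent of $y_0:=y-ga^T/(\nu\sqrt n)$. Given $y_0$, apply Lemma 5 to
$$f(x):=\frac{\nu\sqrt n}{\|a\|_2}\,V\Big(y_0+\frac{xa^T}{\nu\sqrt n}\Big).$$
This function is convex. It is $1$-Lipschitz because its subgradients are of the form $Ua/\|a\|_2$ with $U\in\mathcal C$. So with probability at least $1-2\exp[-n\delta^2/2]$,
$$\log\det\Big(I+\frac{\delta H_a}{\nu\|a\|_2}\Big)\le n(\delta+2\delta^2). \tag{11}$$

For $k=1,\dots,q$ let $\Psi_k:=(I/\sigma_k+\sigma_k\Sigma_0^{-1})/2$, so that $\nu\|a\|_2\le a^T\Psi_ka$. Take a $\delta$-net $\mathcal U$ of the unit sphere in $\mathbb R^q$ with at most $(3/\delta)^q$ points. With the probability stated in the theorem, $y$ is regular, the conclusion of Lemma 3(ii) applies, and (11) holds for all $a=\Psi_k^{-1/2}u$ with $u\in\mathcal U$ and $k\le q$.

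On this event assume (4). Then $q+2\hat s<n$, so the residuals are unique. For one of the vectors $a$ just listed, put $\omega:=a^TWa/(\nu\|a\|_2)$. By Lemma 4 and concavity of the logarithm, the left side of (11) is at least
$${\rm trace}(Q)\log(1+\delta\omega)\ge(1-\delta)n\,\frac{\delta\omega}{1+\delta\omega}.$$
Since $\nu\|a\|_2\le1$, we obtain
$$a^TWa\le\omega\le\frac{1+2\delta}{1-2\delta-2\delta^2}\le\frac1{1-4\delta}.$$

Some $u\in\mathcal U$ has inner product at least $1-\delta^2/2$ with the top eigenvector of $\Psi_k^{-1/2}W\Psi_k^{-1/2}$. Hence
$$W\preceq\frac{\Psi_k}{(1-4\delta)(1-\delta^2)}\preceq\frac{\Psi_k}{1-5\delta}.$$
The $k$-th smallest eigenvalue of $\Psi_k$ is $1/\sigma_k$. Comparing it with that of $W$ gives
$$\max(\hat\sigma_k,\sigma_q/2)\ge(1-5\delta)\sigma_k .$$
The right side exceeds $\sigma_q/2$, and (5) follows. $\square$

### 8.3 Proof of the bound for the tuning parameter in Section 4

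**Proof of Theorem 2.** If $\hat{\mathcal E}_j$ has a subset $\mathcal E$ of size $s$, then
$$s\lambda^2=\|A_{\mathcal E}^T\hat U_j\|_2^2\le\Lambda^2(s).$$
By (7) this is impossible for $s=\lceil s_*\rceil$. So $\hat s<s_*$.

Since $q\le\delta^2n$, we have $\|E\Sigma_0^{-1/2}\|_{\rm op}\le(1+2\delta)\sqrt n$ with probability at least $1-\exp[-n\delta^2/2]$. On this event
$$\sum_k\hat\sigma_k\le V(y)\le V(F^0/\sqrt n)+(1+2\delta)\sum_k\sigma_k\le1.2\,\rho q\sigma_q .$$
By (3), $\hat h\le2.1\sqrt{\rho q}$. Thus $q+6\hat s\hat h\le0.1\,\delta n+0.9\,\delta n$, and Theorem 1 applies. The total error probability is at most
$$(2q+1)(3/\delta)^q\exp[-n\delta^2/2]\le\exp[-n\delta^2/4].\qquad\square$$

### 8.4 Proof of the sharpness result in Section 5

**Proof of Theorem 3.** We solve (1) exactly for a matrix $\bar y$ close to $y$, and then use (2) to pass from $\bar y$ to $y$. Throughout, $n$ is large.

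*Step 1: parameters.* Put $\kappa:=\eta^2/800$ and $c:=\kappa^3$. Let $m$ be the power of two with $n\lambda^2/\kappa\le m<2n\lambda^2/\kappa$. Put $d:=q/m$ and $K:=2m$. The assumptions give
$$K/d=2m^2/q\le\kappa^3\rho,\qquad d\ge\kappa^{-3/2},\qquad q\to\infty,\qquad q\lambda\to0 .$$

Split the columns into blocks $J_1,\dots,J_m$ of size $d$. Let $b_t$ be the indicator vector of $J_t$ divided by $\sqrt d$, and let $a:=\sum_tb_t/\sqrt m$. Let $P_t$ project on the vectors that are supported in $J_t$ and have sum zero. Put
$$P:=\sum_tP_t,\qquad P':=\sum_tb_tb_t^T-aa^T,$$
so that $P+P'+aa^T=I$.

Let $s$ be the largest multiple of $2(d-1)$ with $ms\le n-q$. Split the rows into blocks $I_1,\dots,I_m$ of size $s$ and a remainder $I_0$, with $q\le|I_0|\le3q$. For an $n\times q$ matrix, a superscript $(t)$ denotes its rows in $I_t$. Put
$$\Omega:=\bigcup_{t=1}^mI_t\times J_t,\qquad \zeta:=\frac{\lambda^2sd}{d-1}\in[\kappa/4,2\kappa],\qquad \tau^2:=\frac{m-1}{m(1-\zeta)}\in[1/2,2].$$
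The matrices $\Xi$, $G$, $\bar e$ and $N$ defined below vanish on the rows in $I_0$.

*Step 2: the signal.* Let $h_1,\dots,h_{d-1}$ be the non-constant rows of the Sylvester–Hadamard matrix of order $d$. Let $\Xi$ vanish outside $\Omega$. On $I_t\times J_t$, let its rows run cyclically through $h_1,-h_1,\dots,h_{d-1},-h_{d-1}$. Then $\lambda^2\Xi^T\Xi=\zeta P$.

Take an even integer $\ell$ between $8/(q\lambda^2)$ and $9/(q\lambda^2)$. We have $m\ell/s\le(18+o(1))\sqrt\kappa<1$. So $I_t$ contains $m-1$ disjoint sets, each consisting of $\ell/2$ pairs of opposite rows of $\Xi$. Let $g_{t,r}$, $r\ne t$, be their indicator vectors divided by $\sqrt\ell$. They are orthogonal to the columns of $\Xi^{(t)}$. Define
$$G^{(t)}:=\gamma\sum_{r\ne t}g_{t,r}(b_r-\bar b_t)^T,\qquad \bar b_t:=\frac1{m-1}\sum_{r\neq t}b_r .$$
Each $G^{(t)T}G^{(t)}/\gamma^2$ is a projection of rank $m-2$ inside the range of $P'$. By symmetry in the blocks, $G^TG=\gamma^2\frac{m(m-2)}{m-1}P'$. We choose $\gamma\le\sqrt{2/m}$ such that
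$$G^TG=(1-2/K^2)P'.$$
The matrix $G$ vanishes on $\Omega$, and
$$\|G\|_\infty\le\frac{\gamma}{\sqrt{\ell d}}\le\frac\lambda2,\qquad \|G_j\|_1\le2m\gamma\sqrt{\ell/d}\le\frac9{d\lambda}.$$

In case (a) we have $A=I$, and we take
$$B^0:=3\sqrt\rho\,\lambda\Xi+KG .$$
Then $\lambda\|B_j^0\|_1\le3\sqrt\rho\,\zeta+9K/d\le\eta\rho$.

*Step 3: the noise.* Write $e:=E/\sqrt n$. Let $\mathcal V_t\subset\mathbb R^s$ be the orthogonal complement of the columns of $\Xi^{(t)}$ and $G^{(t)}$. Its dimension $s'$ is at least $s-q\ge n/(2m)$. Let $O_t$ be the orthonormal factor in the polar decomposition of the projection of $e^{(t)}$ on $\mathcal V_t$. Put $\bar e^{(t)}:=O_t/\sqrt m$.

With probability at least $1-3(m+1)e^{-q/2}$, the following hold for all $t\ge1$:

- The part of $e^{(t)}$ orthogonal to $\mathcal V_t$ has operator norm at most $3\sqrt{q/n}$.
- The singular values of the part in $\mathcal V_t$ are within $2\sqrt{q/n}$ of $\sqrt{s'/n}$.
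- $\|e^{(0)}\|_{\rm op}\le4\sqrt{q/n}$.

Moreover $|\sqrt{s'/n}-1/\sqrt m|\le2\sqrt{q/n}$. So each row block of $e-\bar e$ has operator norm at most $7\sqrt{q/n}$. Using $m\le\sqrt{\rho q}$ and $n\ge\rho^2q^5$, we find
$$\varepsilon:=\|e-\bar e\|_{\rm nuclear}\le7q\sqrt{(m+1)q/n},\qquad m\varepsilon\le10\,q^{-1/4}. \tag{12}$$

*Step 4: the certificate.* Define
$$C_t:=\frac{P-P_t}\tau+\frac1K\sum_{r\ne t}b_r(b_r-b_t+\sqrt m\,a)^T,\qquad N^{(t)}:=\bar e^{(t)}C_t,$$
$$\bar U:=\lambda\Xi+G+N,\qquad \bar S:=\tau P+KP'.$$
Over the ordered pairs $r\ne t$ we have $\sum(b_r-b_t)=0$ and $\sum(b_r-b_t)(b_r-b_t)^T=2mP'$. Therefore
$$N^TN=\frac1m\sum_tC_t^TC_t=(1-\zeta)P+\frac2{K^2}P'+\frac{m(m-1)}{K^2}aa^T .$$
The column spaces of $\Xi$, $G$ and $N$ are orthogonal, so
$$\bar U^T\bar U=P+P'+\frac{m-1}{4m}aa^T. \tag{13}$$
Thus $\|\bar U\|_{\rm op}\le1$ and $\bar U^T\bar U\bar S=\bar S$.

The columns of $C_t$ with index in $J_t$ vanish, and the others have length at most $2$. Further,
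$$C_t\bar S=P-P_t+\sum_{r\ne t}b_r(b_r-b_t)^T .$$
So the columns of $I-C_t\bar S$ with index outside $J_t$ vanish, and the others have length at most $\sqrt{1+m/d}\le2\sqrt\rho$. Hence $N$ vanishes on $\Omega$, and $\bar e-N\bar S$ vanishes outside $\Omega$.

For a fixed unit vector $v$, the vector $O_tv$ is uniform on the unit sphere of $\mathcal V_t$. Each of its coordinates exceeds $x$ in absolute value with probability at most $2e^{-s'x^2/2}$. For $x=\sqrt m\lambda/4$ this is at most $2e^{-n\lambda^2/64}\le2n^{-3}$. By a union bound, with probability tending to one,
$$\|N\|_\infty\le\lambda/2,\qquad\|\bar e-N\bar S\|_\infty\le\sqrt\rho\,\lambda/2 .$$
Then $\|\bar U\|_\infty\le\lambda$, and $\bar U=\lambda\Xi$ on $\Omega$.

Put $\bar y:=B^0+\bar e$ and
$$\bar B:=\bar y-\bar U\bar S=(3\sqrt\rho-\tau)\lambda\Xi+(\bar e-N\bar S).$$
This matrix vanishes outside $\Omega$. On $\Omega$ its entries have the signs of $\Xi$ and absolute value at least $\lambda$. So $(\bar B,\bar U,\bar S)$ solves (1) at $\bar y$.

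*Step 5: from $\bar y$ to $y$.* Let $U$ be any dual solution at $y$ and put $\Delta:=\bar U-U$. Since $\langle\Delta,y\rangle\le0$ and $\|\Delta\|_{\rm op}\le2$, we have $\langle\Delta,\bar y\rangle\le2\varepsilon$. Apply (2) at $\bar y$, using $\bar S\succeq(I-aa^T)/2$ and $\|\Delta\|_\infty\le2\lambda$. This gives
$$\tfrac14\|\Delta(I-aa^T)\|_F^2+\tfrac12\sum_{(k,j)\in\Omega}\Delta_{k,j}^2\le2\varepsilon .$$
For every $t\geq1$ we have $a=\sqrt m\,\big(b_t-(I-aa^T)b_t\big)$, and $\Delta^{(t)}b_t$ involves only entries in $\Omega$. Therefore
$$\sum_{t=1}^m\|\Delta^{(t)}a\|_2^2\le16m\varepsilon .$$
Also $\|\Delta^{(0)}a\|_2^2\le3q^2\lambda^2$, because $\|U\|_\infty\le\lambda$. By (12) and (13),
$$\|Ua\|_2\le\tfrac12+4\sqrt{m\varepsilon}+\sqrt3\,q\lambda<1 .$$
So $U^TU\ne I$. Since $U^TUS=S$ for every solution, $S$ is singular. This proves (a).

*Step 6: case (b).* Let $\rho=1$. We remove the large term $KG$ from the mean by adding variables to the design. Put
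$$Z:=\frac{4K}{d\zeta}\lambda\Xi-KG .$$
This matrix is non-random, and
$$Z^T\bar U=\frac{4K}dP-K\Big(1-\frac2{K^2}\Big)P'.$$
The diagonal entries of $Z^T\bar U$ have a common non-random value $\alpha\ge2K/d$. The other entries are at most $2K/d$ in absolute value.

Let $z:=\lambda Z/\alpha$. Then $\|z\|_{\rm op}\le\lambda(2/\sqrt\zeta+d/2)\to0$. Let $w_1,\dots,w_q$ be multiples of distinct coordinate vectors with index in $I_0$, scaled so that $\|z_j\|_2^2+\|w_j\|_2^2=1$. Let $A$ consist of the identity matrix and the $2q$ columns $z_j\pm w_j$. All columns have unit length, and
$$AA^T=I+2zz^T+2\sum_jw_jw_j^T\preceq3I .$$

Since $w_j^T\bar U=0$, the matrix $\bar U$ still belongs to $\mathcal C$, and $(z_j\pm w_j)^T\bar U_j=\lambda$. Extend $\bar B$ by giving both columns $z_j\pm w_j$ the coefficient $\alpha/(2\lambda)$ for response $j$, and zero for the other responses. Then (1) holds at
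$$\bar y+Z=\theta\lambda\Xi+\bar e,\qquad\theta:=3+\frac{4K}{d\zeta}\le4 .$$
We therefore take $B^0:=\theta\lambda\Xi$ on the first $n$ variables and zero on the new ones. Then $\lambda\|B^0_j\|_1\le4\zeta\le\eta$ and $\|AB^0\|_{\rm op}\le4\sqrt\zeta\le\eta$. Step 5 applies without change. $\square$

### 8.5 Proofs of the results for confidence sets in Section 6

**Proof of Lemma 2.** Here $y=X_J/\sqrt n$, $\hat T_J=S^2$ and $\tilde T_J=S\hat U^Ty$. Fix a ball. Let $\mathcal B$ be the set of $y$ in this ball for which some solution has $S\succ0$ and $\det(\hat U^Ty)=0$. On $\mathcal B$ the dual solution is unique and has orthonormal columns.

For $0<t<1$ put $\Phi_t(y):=y+t\hat U(y)$. The sets $\mathcal B$ and $\Phi_t(\mathcal B)$ are semi-algebraic, hence measurable. By monotonicity of $\partial V$, the map $\Phi_t$ does not decrease distances. So the measure of $\Phi_t(\mathcal B)$ is at least that of $\mathcal B$.

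The triple $(B,\hat U,S+tI)$ solves (1) at $y'=\Phi_t(y)$. Hence $t$ is an eigenvalue of $\hat U(y')^Ty'$, and a point $y'$ lies in at most $q$ of the sets $\Phi_t(\mathcal B)$. There are infinitely many of these sets, and they lie in one bounded region. So $\mathcal B$ has measure zero. $\square$

**Proof of Corollary 1.** Given $X_{-J}$ we have $X_J=F^0+E$ as in Section 1. The rows of $F^0$ are i.i.d. centred Gaussian with covariance at most $LI$. So $\|F^0\|_{\rm op}\le3\sqrt{Ln}$ with probability at least $1-e^{-n/2}$, and then (6) holds with $\rho=4L$.

For $C$ large we have $8q\log(3/\delta)\le n\delta^2$ and $s_*\ge1$, so that $s:=\lceil s_*\rceil\le2s_*$. Take a union bound over at most $p^s$ sets of columns of $X_{-J}$. With probability at least $1-e^{-n/2}$,
$$\Lambda^2(s)\le L\Big(1+\sqrt{s/n}+\sqrt{1+2s\log p/n}\Big)^2\le6L+24L\,s_*\log p/n .$$
The right side of (7) equals $n\Lambda^2(s)/s_*$. It is thus smaller than $C(\sqrt q+\log p)$ for $C$ large. Apply Theorem 2 and Lemma 2 conditionally on $X_{-J}$. $\square$
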